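\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\PV}{\mathsf{P}_V}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[The active subspace in consensus-based optimization]
{The active subspace cannot be removed from consensus-based optimization in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field Consensus-Based Optimization in a Hilbert space is known to approach the global minimizer at large inverse temperature $\alpha$ when it is confined to a finite-dimensional subspace containing the minimizer. Working in the regime where the drift dominates the noise, we show that this confinement cannot be dropped. We exhibit a star-convex, locally Lipschitz objective with quadratic growth and the following property. Given any trace-class noise and any prescribed time horizon, every initial law with finite second moment has an arbitrarily small perturbation for which, at all large $\alpha$, the swarm is driven a fixed distance away from the minimizer and stays away up to that horizon. This happens even if almost all the mass starts at the minimizer. Among objectives with quadratic growth that are bounded near the minimizer by a profile $\psi$ between linear and quadratic, the confinement can be dropped exactly when $\int_0^1\psi^{-1/2}=\infty$. Finally, for noise eigenvalues $j^{-2}$ and $M$ active modes, the value of $\alpha$ needed in the worst case for a fixed small accuracy is of exact order $M$.
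\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} minimizes a function by attracting a swarm of noisy particles to their Gibbs-weighted mean. Its mean-field theory in $\mathbb{R}^d$ asks very little of the objective. Fornasier, Klock and Riedl \cite{FKR} proved that any accuracy is reached at a large enough inverse temperature $\alpha$, provided that the initial law charges every neighborhood of the minimizer. That proviso was later relaxed by Fornasier and Sun \cite{FS} and by Sun \cite{Sun}.

The method has now been carried over to function spaces. Khatab and Totzeck \cite{KT} use Gaussian processes to run it in Sobolev spaces. Huang and Kouhkouh \cite{HK} formulate it as a McKean--Vlasov equation in a Hilbert space with trace-class noise, and extend the theorem of \cite{FKR} to this model. They assume that the initial law, the noise and the minimizer all live in a finite-dimensional \emph{active subspace}. Herty, Huang and Kouhkouh \cite{HHK} study a time-discrete scheme with common noise on such a subspace. They obtain consensus estimates that are uniform in its dimension, an optimization guarantee for $C^{1,1}$ objectives and well-prepared data, and numerical evidence of robustness under refinement.

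\subsection{Motivation}

In applications the active subspace is a discretization. One would therefore like to dispense with it, or at least to choose $\alpha$ independently of its dimension. The proof in \cite{HK} allows neither, because the decay rate in its mass estimate \cite[Lemma 3.3]{HK} contains the inverse of the smallest active eigenvalue of the noise. For $M$ modes and the eigenvalues $j^{-2}$ used in \cite{HK,HHK}, the threshold for $\alpha$ produced by that proof is at least of order $M^2$. We determine how much of this loss belongs to the proof and how much to the dynamics.

\subsection{Model Formulation}

\subsubsection{The dynamics}
Let $H$ be a real Hilbert space with orthonormal basis $(\e_j)_{j\ge1}$. We write $x_j=\langle x,\e_j\rangle$, and $B_r(x)$ denotes a closed ball. Let $W^Q$ be a Wiener process with trace-class covariance $Q$, and let $\PV$ be the orthogonal projection onto a closed subspace $V$. The choice $V=H$ is allowed. The model of \cite{HK} is
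\begin{equation}\label{eq:cbo}
\begin{aligned}
\dd X_t&=-\lambda(X_t-\m_t)\,\dd t+\sigma\|X_t-\m_t\|\,\PV\,\dd W^Q_t,\qquad X_0=\xi,\\
\m_t&=\frac{\E[X_t\,e^{-\alpha\En(X_t)}]}{\E[e^{-\alpha\En(X_t)}]},\qquad \mu_t=\mathrm{Law}(X_t).
\end{aligned}
\end{equation}
The initial law $\mu_0$ belongs to the set $\mathscr{P}_2(H)$ of laws with finite second moment. We work in the regime $\sigma^2\Tr Q\le\lambda$. After rescaling time, we assume \emph{throughout} that
\begin{equation}\label{eq:standing}
\lambda=1,\qquad \sigma^2\Tr Q\le1,\qquad \alpha\ge1 .
\end{equation}

\subsubsection{The objective}
We use the conditions of \cite[Assumptions 2.1 and 3.4]{HK}.

\begin{assumption}[Admissible Objectives]\label{ass}
There are $p\ge1$, $C,\ell>0$ and $x^*\in H$ such that:
\begin{enumerate}
\item $|\En(x)-\En(y)|\le C(1+\|x\|^{p-1}+\|y\|^{p-1})\|x-y\|$ for all $x,y\in H$;
\item $\En(x)\ge\ell\|x\|^p$ whenever $\|x\|\ge C$;
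\item $\En(x^*)=0$ and $\En(x)\ge\ell\min\{\|x-x^*\|^2,1\}$ for all $x\in H$.
\end{enumerate}
\end{assumption}

Put $E(t)=\E\|X_t-x^*\|^2$. The main result of \cite{HK}, Theorem 3.6, concerns a finite-dimensional $V$ on which the noise is nondegenerate, with $\sigma^2\Tr(\PV Q\PV)<1$, and a law $\mu_0$ on $V$ that charges every neighborhood of $x^*$. It asserts, in particular, that
\begin{equation}\label{eq:HK}
\text{for each }\varepsilon\in(0,E(0))\text{ and all large }\alpha,\qquad
\min_{0\le t\le 2\log(E(0)/\varepsilon)}E(t)\le\varepsilon .
\end{equation}
It\^o's formula gives $E'\le-E+\|\m_t-x^*\|^2$. Hence \eqref{eq:HK} holds whenever $\m_t\to x^*$ locally uniformly in time as $\alpha\to\infty$.

We call $\psi:[0,\infty)\to[0,\infty)$ a \emph{profile} if $\psi(1)=1$ and
\begin{equation}\label{eq:profile}
\theta^2\psi(r)\le\psi(\theta r)\le\theta\psi(r)\qquad(r\ge0,\ 0\le\theta\le1).
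\end{equation}
A profile satisfies the \emph{Osgood condition} if
\begin{equation}\label{eq:osgood}
\int_0^1\frac{\dd r}{\sqrt{\psi(r)}}=\infty .
\end{equation}
Among the profiles $r^q$ with $1\le q\le2$, only $r^2$ does. The profile $r^2(1+\gamma^{-1}\log^+(1/r))^\gamma$, $\gamma>0$, does if and only if $\gamma\le2$. Our examples are
\begin{equation}\label{eq:example}
\En_\psi(x)=\|x\|^2+\psi(\Phi(x)),\qquad
\Phi(x)=\sup_{i\ge1}\Big\{x_{2i-1}-\Big(\sum_{j\ge i}x_{2j}^2\Big)^{1/2}\Big\}.
\end{equation}
The simplest one is $\|x\|^2+\Phi(x)$.

\subsection{Analytical Challenges and Main Contributions}

Weak noise in the high modes does not by itself prevent convergence. The initial law already charges the minimizer, so $\m_0\to x^*$ as $\alpha\to\infty$. A counterexample must amplify a vanishing error to a fixed size in a time independent of $\alpha$. Moreover, the noise reaches any given mode once $\alpha$ is large enough, so the amplification must move to ever higher modes as $\alpha$ grows. Under \eqref{eq:standing}, we prove the following.

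\begin{enumerate}
\item \textbf{Failure without the Active Subspace} (Theorem \ref{thm:fail}). Let $V=H$ and $\En=\En_\psi$, where $\psi$ violates \eqref{eq:osgood}. For every $Q$, every law in $\mathscr{P}_2(H)$ has an arbitrarily small perturbation for which \eqref{eq:HK} fails. The failure occurs for all large $\alpha$, and lasts up to any finite horizon prescribed in advance.

\item \textbf{A Sharp Regularity Threshold} (Theorem \ref{thm:osgood}). Suppose that an admissible objective is $O(\psi(\|x-x^*\|))$ near $x^*$, where $\psi$ satisfies \eqref{eq:osgood}. Then \eqref{eq:HK} holds, uniformly in $V$, for every initial law that charges all neighborhoods of $x^*$. The same is true for convex admissible objectives.

\item \textbf{The Exact Cost of the Active Dimension} (Theorem \ref{thm:dim}). Take $\sigma>0$, the eigenvalues $j^{-2}$ and the first $M$ modes. In the setting of \cite{HK}, with a fixed lower bound on the initial mass near $x^*$, any fixed accuracy is reached once $\alpha\ge CM$. In the worst case the order $M$ is necessary, even if half of the mass starts at $x^*$.
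\end{enumerate}

The positive results follow the scheme of \cite{FKR,HK}, in which a lower bound on the mass of a ball is fed into a quantitative Laplace principle. Our mass bounds are different: they come from a time change of the noise. Condition \eqref{eq:osgood} is Osgood's uniqueness criterion \cite{Osg} for the equation $\dot\zeta=\sqrt{\psi(\zeta)}$, $\zeta(0)=0$.

\subsection{Organization}
\textbf{Section \ref{sec:basic}} collects basic estimates. \textbf{Section \ref{sec:fail}} contains the counterexample and \textbf{Section \ref{sec:conv}} its converse. \textbf{Section \ref{sec:dim}} treats the dependence on the dimension. The Gaussian facts that we need are in \textbf{Appendix \ref{app}}.

\section{Well-Posedness and Basic Estimates}\label{sec:basic}

\subsection{The Consensus Point}
Define the partition function, the Gibbs measure on the sample space, and a free energy by
\[
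Z_t=\E e^{-\alpha\En(X_t)},\qquad \dd\PP^t=Z_t^{-1}e^{-\alpha\En(X_t)}\dd\PP,\qquad F_t=\frac{1+\log(1/Z_t)}{\alpha}.
\]
Expectation under $\PP^t$ is written $\E^t$, so that $\m_t=\E^tX_t$. For an integrable random variable $G$ we have $\E^te^{\alpha(G+\En(X_t))}=\E e^{\alpha G}/Z_t$. Jensen's inequality then gives the following form of the Gibbs variational inequality:
\begin{equation}\label{eq:gibbs}
\E e^{\alpha G}\le e\quad\Longrightarrow\quad \E^t[G+\En(X_t)]\le F_t .
\end{equation}
In particular $\E^t\En(X_t)\le F_t$.

\begin{lemma}[Well-Posedness for Arbitrary $V$]\label{lem:wp}
Let Assumption \ref{ass} hold and $\E\|\xi\|^2\le\Xi$. Then \eqref{eq:cbo} has a unique strong solution in $L^2(\Omega;C([0,T];H))$ for every $T$. Its law is determined by $\mu_0$, it stays in $V$ if $\mu_0(V)=1$, and $\m_t$ and $Z_t$ are continuous. Moreover,
\[
\sup_{t\le T}\big(\E\|X_t\|^2+\|\m_t\|^2+F_t\big)\le C(\En,T,\Xi).
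\]
\end{lemma}

\begin{proof}
A law with second moment $R^2$ gives mass at least $1/2$ to $B_{2R}(0)$. Its free energy is therefore at most $C(1+R^p)$. Since $\En\ge\ell\|\cdot\|^p-C$, \eqref{eq:gibbs} and Jensen's inequality bound the norm of its consensus point by $C(1+R)$. These constants depend only on $\En$.

The maps $e^{-\alpha\En(x)}$ and $xe^{-\alpha\En(x)}$ have bounded local Lipschitz constants. Hence the consensus point is Lipschitz in the $2$-Wasserstein distance on sets of laws with bounded second moment \cite[Lemma 2.7]{HK}. The usual contraction on flows of laws \cite[Section 2.3]{HK} does not use the dimension of $V$, and gives a unique local solution. The iteration preserves laws carried by $V$. Finally, the linear growth bound yields $\frac{\dd}{\dd t}\E\|X_t\|^2\le C(1+\E\|X_t\|^2)$. This proves the estimate and makes the solution global.
\end{proof}

\subsection{The Expanding Frame}
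Set $Y_t=e^tX_t$ and $y_t=e^t\m_t=\E^tY_t$. Then
\begin{equation}\label{eq:frame}
Y_t=\xi+z_t+N_t,\qquad z_t=\int_0^ty_s\,\dd s,\qquad N_t=\sigma\int_0^t\|Y_s-y_s\|\,\PV\,\dd W^Q_s .
\end{equation}
Here $z$ is deterministic and $N$ is a martingale. In particular,
\begin{equation}\label{eq:var}
E(t)\ge e^{-2t}\,\E\|\xi-\E\xi\|^2 .
\end{equation}
For a $\sigma$-field $\mathcal{G}\subset\mathcal{F}_0$, put $n_t=\int_0^t\E[\|Y_s-y_s\|^2\mid\mathcal{G}]\,\dd s$. It\^o's isometry and Gr\"onwall's lemma give, for every orthogonal projection $\Pi$,
\begin{equation}\label{eq:noise}
\begin{gathered}
\E[\|\Pi N_t\|^2\mid\mathcal{G}]=\sigma^2\Tr(\Pi\PV Q\PV\Pi)\,n_t,\\
n_t\le e^t\int_0^t\E[\|\xi+z_s-y_s\|^2\mid\mathcal{G}]\,\dd s .
\end{gathered}
\end{equation}
By Knight's theorem (fact (G1) in Appendix \ref{app}), there is a $Q$-Wiener process $S$, independent of $\xi$, such that
\begin{equation}\label{eq:clock}
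N_t=\PV S_{\tau_t},\qquad \tau_t=\sigma^2\int_0^t\|Y_s-y_s\|^2\,\dd s .
\end{equation}

\section{Failure of Global Convergence}\label{sec:fail}

The terms in the supremum in \eqref{eq:example} tend to zero. Thus $0\le\Phi(x)\le\|x\|$, and $\Phi$ is positively homogeneous and $2$-Lipschitz. By \eqref{eq:profile}, $0\le\psi(s)-\psi(r)\le2\max\{1,s\}(s-r)$ for $r\le s$. Hence $\En_\psi$ satisfies Assumption \ref{ass} with $p=2$ and $x^*=0$. It also satisfies $\En_\psi(x)\le2\psi(\|x\|)$ on $B_1(0)$, and
\begin{equation}\label{eq:star}
\theta^2\En_\psi(x)\le\En_\psi(\theta x)\le\theta\En_\psi(x)\qquad(0\le\theta\le1).
\end{equation}
So $\En_\psi$ is star-convex, and $0$ is its only local minimizer.

\begin{theorem}[Escape from the Minimizer]\label{thm:fail}
Let $\psi$ be a profile violating \eqref{eq:osgood}, and let $\En=\En_\psi$ and $V=H$. There is $c>0$, depending only on $\psi$, with the following property. Let $Q$ and $\sigma$ satisfy \eqref{eq:standing}, let $\nu\in\mathscr{P}_2(H)$ and $\eta\in(0,\frac12]$, and let $T:[1,\infty)\to[1,\infty)$ be nondecreasing. Then there are a probability measure $\rho$ on $B_1(0)$ and a number $\alpha_1$ such that the solution with $\mu_0=(1-\eta)\nu+\eta\rho$ satisfies
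\[
\|\m_t\|\ge c\quad\text{and}\quad\mu_t(B_c(0))\le\eta
\qquad\text{for all }\alpha\ge\alpha_1,\ t\in[1,T(\alpha)] .
\]
Moreover, $\inf_{\alpha\ge\alpha_1}\inf_{0\le t\le T(\alpha)}E(t)>0$.
\end{theorem}

One may take $\nu=\delta_0$, or a Gaussian law with full support. In either case $\mu_0$ charges every neighborhood of $x^*$, and choosing $T(\alpha)\to\infty$ shows that \eqref{eq:HK} fails.

We first describe the mechanism informally. Suppose that the drift has shifted the swarm by $\zeta>0$ along a high odd mode, where the noise is too weak to undo the shift. A typical particle then pays $\psi(\zeta)$. Consider instead a particle that started with amplitude $a$ in this mode and amplitude $a+d$ in the following even modes. It pays only $O(a^2)$ as long as $\zeta\le d$. We supply a few such particles for every small $d$, with $a$ a small multiple of $\sqrt{\psi(d)}$. Those with $d\approx\zeta$ capture the Gibbs weight. Their even components have random signs and average out, but their odd components do not. Thus $\dot\zeta\gtrsim\sqrt{\psi(\zeta)}$, and $\zeta$ leaves zero in finite time.

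\subsection{The Perturbation}
Throughout this section $\En=\En_\psi$ and \eqref{eq:osgood} fails. The numerical constants are not optimized. Set
\[
K=10^9,\qquad A(r)=\frac{\sqrt{\psi(r)}}{K},\qquad \Theta(r)=\int_0^r\frac{\dd s}{A(s)} .
\]
Then $\sqrt{s}\,A(r)\le A(sr)\le sA(r)$ for $s\ge1$. The function $\Theta$ is finite and concave, and $\Theta(r)\ge r/A(r)$. Fix $r_0\in(0,\frac12]$ with $\theta_0:=\Theta(2r_0)\le10^{-8}$. For $r\le2r_0$ we have
\begin{equation}\label{eq:Asize}
r\le A(r)\le1/K,\qquad A(r)^2\le r/K^2 .
\end{equation}
Let $D$ be a random variable in $(0,2r_0]$ whose law $\pi$ has distribution function $\sqrt{\Theta/\theta_0}$. Let $\epsilon_j$ be independent uniform signs, independent of $D$. We define $\rho_k$ as the law of
\[
A(D)\,\e_{2k-1}+\frac{A(D)+D}{\sqrt{k}}\sum_{j=k}^{2k-1}\epsilon_j\,\e_{2j} .
\]
The squared norm of this vector lies between $A(D)^2$ and $5A(D)^2\le1$.

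Each $\rho_k$ will serve a bounded range of $\alpha$. To leave no gap between consecutive ranges, we must follow two of these laws at once. Let therefore $k'\ge2k$, and let $\Omega_0,\Omega_1,\Omega_2\in\mathcal{F}_0$ partition the sample space, with $\PP(\Omega_1)=w>0$ and $\PP(\Omega_2)=w'\ge0$. Suppose that $\xi$ has conditional law $\rho_k$ on $\Omega_1$ and $\rho_{k'}$ on $\Omega_2$. On both events, $D$ denotes the corresponding parameter. Put
\[
\xi^\circ=\xi\,\mathbf{1}_{\Omega_1\cup\Omega_2},\qquad U_t=\xi\,\mathbf{1}_{\Omega_0}+N_t ,
\]
and let $\Pi$ be the projection onto the closed span of the $\e_j$ with $j\ge2k-1$. The next statement holds for any closed subspace $V$.

\begin{proposition}[Escape Criterion]\label{prop:escape}
Let $T\ge1$, $\eta>0$, $\E\|\xi\|^2\le\Xi$ and $w'\le\epsilon_*w$, where $\epsilon_*=e^{-40}/(2K^2)$. There are $\bar\alpha=\bar\alpha(\psi,w)$ and $\Lambda=\Lambda(\psi,T,\eta,\Xi)\ge400$ with the following property. Suppose that $\alpha\ge\bar\alpha$ and
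\begin{gather}
k\ge\Lambda^2\alpha,\qquad \sigma^2\Tr(\Pi\PV Q\PV\Pi)\le1/\alpha,\label{eq:H1}\\
\E\Big[e^{\alpha((\Lambda+2)\|\Pi U_t\|-\|U_t\|^2)}\;\Big|\;\xi^\circ\Big]\le e\quad\text{a.s., for each }t\le T.\label{eq:H2}
\end{gather}
Then $\|\m_t\|\ge r_0/2$ and $\mu_t(B_{r_0/2}(0))\le\eta$ for all $t\in[1,T]$.
\end{proposition}

In the next three lemmas we assume $w'\le\epsilon_*w$, \eqref{eq:H1} and \eqref{eq:H2}, with an arbitrary $\Lambda\ge400$.

\subsection{The High Modes}
The two shifts will be described by the nondecreasing functions
\[
\zeta_t=\int_0^te^{t-s}a_s\,\dd s,\qquad \zeta'_t=\int_0^te^{t-s}a'_s\,\dd s,
\]
where $a_t=\E^t[A(D)\mathbf{1}_{\Omega_1}]$ and $a'_t=\E^t[A(D)\mathbf{1}_{\Omega_2}]$. In this section primes refer to $\Omega_2$, and dots denote time derivatives. Let
\[
R_t=\Pi z_t-\zeta_t\e_{2k-1}-\zeta'_t\e_{2k'-1},\qquad \Gamma_t=3e^{2t}F_t+2\|z_t\|^2 .
\]

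\begin{lemma}[Control of the Remainder]\label{lem:rem}
For $t\le T$,
\begin{gather}
\E\Big[e^{\alpha(\Lambda\|\Pi U_t\|+\|\xi^\circ\|^2-\|Y_t-z_t\|^2)}\;\Big|\;\xi^\circ\Big]\le e,\label{eq:exp}\\
\E^t\|\Pi U_t\|\le\frac{\Gamma_t}{\Lambda},\qquad \|R_t\|\le\frac2\Lambda\int_0^te^{t-s}\Gamma_s\,\dd s .\label{eq:rem}
\end{gather}
\end{lemma}

\begin{proof}
We have $Y_t-z_t=\xi^\circ+U_t$, $\Pi\xi^\circ=\xi^\circ$ and $\|\xi^\circ\|\le1$. Hence
\[
\|Y_t-z_t\|^2\ge\|U_t\|^2+\|\xi^\circ\|^2-2\|\Pi U_t\|,
\]
and \eqref{eq:exp} follows from \eqref{eq:H2}. Since $\E^t\|Y_t\|^2\le e^{2t}F_t$, \eqref{eq:gibbs} turns \eqref{eq:exp} into
\[
\Lambda\,\E^t\|\Pi U_t\|+\E^t\|\xi^\circ\|^2\le\Gamma_t .
\]

Let $\chi$ be the component of $\xi^\circ$ along the even modes, and let $v$ be a unit vector. We average over the signs, using $\cosh x\le e^{x^2/2}$ and $k\ge\Lambda^2\alpha$, to get $\E e^{\alpha(\Lambda\langle\chi,v\rangle-\|\chi\|^2/2)}\le1$. By \eqref{eq:gibbs}, $\Lambda\|\E^t\chi\|\le F_t+\Gamma_t/2\le\Gamma_t$. Finally, $\dot z_t=z_t+\E^t[\xi^\circ+U_t]$ gives $\dot R_t=R_t+\E^t[\chi+\Pi U_t]$, which proves the bound on $R_t$.
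\end{proof}

We shall compare $Y_t$ with
\[
\widetilde Y_t:=Y_t-R_t-\Pi U_t=(I-\Pi)Y_t+\xi^\circ+\zeta_t\e_{2k-1}+\zeta'_t\e_{2k'-1}.
\]
In the supremum defining $\Phi(\widetilde Y_t)$, the terms with $i\ge k$ and $i\ne k,k'$ are nonpositive. The terms $i=k$ and $i=k'$ take the following values:
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
 &\text{on }\Omega_0&\text{on }\Omega_1&\text{on }\Omega_2\\ \hline
i=k&\zeta_t&\zeta_t-D&\zeta_t-A(D)-D\\
i=k'&\zeta'_t&\zeta'_t&\zeta'_t-D
\end{array}
\end{equation}

\subsection{The Gibbs Weights}
Define
\[
h(r)=\alpha A(r)^2,\qquad J(r)=\frac{r}{\sqrt{\theta_0\Theta(r)}},
\]
and let $\delta$ solve $h(\delta)=1$. Both $J(r)$ and $h(r)/r$ are nondecreasing. As $\alpha\to\infty$ we have $\delta\to0$, and we take $\alpha$ large enough that $\delta<r_0$.

\begin{lemma}[Weights at a Given Scale]\label{lem:weights}
Let $\gamma=10^{-4}$, $t\le\gamma$ and $r\in[\delta,r_0]$. Suppose that $\int_0^tF_s\,\dd s\le\gamma A(r)^2$, and write $h=h(r)$ and $J=J(r)$. Then:
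\begin{enumerate}
\item[(a)] $Z_ta'_t\le w'Je^{3h}$;
\item[(b)] if $\zeta_t\le r$ and $\zeta'_t\le r/K^2$, then $Z_ta_t\ge wJe^{-37h}$;
\item[(c)] if $\zeta'_t\le r$, then $Z_ta'_t\ge w'Je^{-37h}$;
\item[(d)] $Z_t\,\PP^t\big(\Phi(\widetilde Y_t)\ge14r/K\big)\le e^{-80h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=A(r)$, and note that $h\ge1$ and $e^{2t}\le2$.

\textbf{Step 1.} \textit{(Preliminary bounds)}
From $\|y_s\|^2\le2F_s$ we get $\int_0^t\|y_s\|^2\dd s\le2\gamma A^2$, and so $\|z_s\|^2\le2\gamma^2A^2$ for $s\le t$. Then \eqref{eq:rem} gives $\|R_t\|\le A^2$. Consequently $\zeta_t\le\|z_t\|+\|R_t\|\le A$ and, by \eqref{eq:Asize},
\begin{equation}\label{eq:compare}
|\Phi(Y_t)-\Phi(\widetilde Y_t)|\le4r/K^2\qquad\text{on }\{\|\Pi U_t\|\le A^2\}.
\end{equation}
We also have $\En(X_t)\ge\frac12\|Y_t\|^2\ge\frac14\|Y_t-z_t\|^2-\frac12\|z_t\|^2$. Applying Jensen's inequality to the fourth root of the integrand in \eqref{eq:exp}, we obtain
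\begin{equation}\label{eq:quarter}
\E\Big[e^{-\alpha\En(X_t)+\frac\alpha4(\Lambda\|\Pi U_t\|+\|\xi^\circ\|^2)}\;\Big|\;\xi^\circ\Big]\le e^{1/4+\gamma^2h}\le e^{h}.
\end{equation}

\textbf{Step 2.} \textit{(The upper bounds (a) and (d))}
By construction $A(s)\pi(\dd s)=\dd s/(2\sqrt{\theta_0\Theta(s)})$. For $s\le r$ we have $\Theta(s)\ge\Theta(r)s/r$. For $s\ge r$ we have $\Theta(s)\ge\Theta(r)$ and $h(s)\ge s/r$. Hence \eqref{eq:quarter} gives
\[
Z_ta'_t\le w'e^h\int A(s)e^{-h(s)/4}\pi(\dd s)\le w'e^h(J+2J),
\]
which implies (a).

By \eqref{eq:quarter}, the event $\{\|\Pi U_t\|>A^2\}$ contributes at most $e^{h-\Lambda h/4}\le e^{-99h}$ to $Z_t$. Off this event, $\Phi(\widetilde Y_t)\ge14r/K$ forces $\Phi(Y_t)\ge13r/K$, by \eqref{eq:compare}. Then \eqref{eq:star} and \eqref{eq:profile} give $\En(X_t)\ge\frac12\psi(13r/K)\ge84A^2$. Since $e^{-99h}+e^{-84h}\le e^{-80h}$, (d) follows.

\textbf{Step 3.} \textit{(The lower bounds (b) and (c))}
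We work on $\Omega_1$ for (b) and on $\Omega_2$ for (c), and restrict to $D\in[r,2r]$. Then $A\le A(D)\le2A$ and $\|\xi\|^2\le20A^2$. With $\mathcal{G}=\sigma(\xi^\circ)$, \eqref{eq:noise} yields
\[
n_t\le3\sqrt2\,(20\gamma+2\gamma^3+2\gamma)A^2\le A^2/100 .
\]
We combine this with \eqref{eq:H1}, the bound $1/\alpha\le A^2$ and Chebyshev's inequality. With conditional probability at least $1/2$, we find that $\|N_t\|\le A/2$ and $\|\Pi N_t\|\le A^2$.

On that event $\|z_t+N_t\|\le A$, so that $\|Y_t\|^2\le30A^2$. The terms $i<k$ in $\Phi(\widetilde Y_t)$ are at most $A-A(D)\le0$. By \eqref{eq:table} and $\zeta_t\le A$, we get $\Phi(\widetilde Y_t)\le r/K^2$ in both cases. Thus $\Phi(Y_t)\le5r/K^2$ by \eqref{eq:compare}, and
\[
\En(X_t)\le\En(Y_t)\le30A^2+\psi(5r/K^2)\le35A^2 .
\]
Finally, $\Theta(2r)\le2\Theta(r)$ gives $\int_r^{2r}A(s)\pi(\dd s)\ge J/3$. As $\frac16e^{-35h}\ge e^{-37h}$, both claims follow.
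\end{proof}

\subsection{Amplification of the Shift}

\begin{lemma}[Escape in Bounded Time]\label{lem:cascade}
Let $t_0=10^{-6}$. If $\alpha\ge\bar\alpha(\psi,w)$, then $\max\{\zeta_{t_0},\zeta'_{t_0}\}\ge r_0$.
\end{lemma}

\begin{proof}
Put $q(r)=2K^2(w'/w)e^{40h(r)}$, so that $q(\delta)\le1$. Let $r_*$ be the largest $r\in[\delta,r_0]$ with $q(r)\le1$. This is the scale at which $\Omega_2$ begins to matter. For $\delta\le r\le r_*$,
\begin{equation}\label{eq:q}
q(r)\le e^{-(h(r_*)-h(r))}\le e^{1-r_*/r}\le r/r_* .
\end{equation}
We define the current scale, which is continuous and nondecreasing, and an error term by
\[
r(t)=\max\{\delta,\ \min\{\zeta_t,r_*\},\ \zeta'_t\},\qquad u_t=e^{-80h(r(t))}/Z_t .
\]
Let $t_1\le t_0$ be the first time at which $\max\{\zeta_t,\zeta'_t\}=r_0$ or $\int_0^t(1+u_s)\,\dd s=t_0$. It suffices to prove that $\int_0^{t_1}(1+u_s)\,\dd s<t_0$.

For $s\le t\le t_1$ we have
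\[
\alpha F_s=1+80h(r(s))+\log u_s\le80h(r(t))(1+u_s).
\]
Since $80t_0\le10^{-4}$, Lemma \ref{lem:weights} applies with $r=r(t)$ at every $t\le t_1$.

\textbf{Step 1.} \textit{(Below the scale $r_*$)}
Let $t_*$ be the minimum of $t_1$ and the first time at which $\zeta_t=r_*$. Consider $t\le t_*$. As long as $\zeta'_t\le r(t)/K^2$, we have $r(t)=\max\{\delta,\zeta_t\}\le r_*$. Parts (a) and (b) of Lemma \ref{lem:weights}, together with \eqref{eq:q}, then give
\begin{equation}\label{eq:ratio}
a'_t\le\frac{q(r(t))}{2K^2}\,a_t\le\frac{r(t)}{2K^2r_*}\,a_t .
\end{equation}
Integrating yields the stronger bound $\zeta'_t\le\zeta_t/(2K^2)\le r(t)/(2K^2)$. By continuity, all these statements hold on the whole of $[0,t_*]$.

\textbf{Step 2.} \textit{(The error term)}
We use $h(r)\ge r/\delta$ and $J(r)\ge J(\delta)$ for $r\ge\delta$. For $t\le t_*$, part (b) gives
\[
u_t\le\frac{a_t\,e^{-\zeta_t/\delta}}{wJ(\delta)} .
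\]
If $t_*<t\le t_1$, then $r_*<r_0$. Hence $q(r(t))\ge q(r_*)=1$, that is, $w'\ge we^{-40h(r(t))}/(2K^2)$. Part (c) now gives
\[
u_t\le\frac{2K^2a'_t\,e^{-\zeta'_t/\delta}}{wJ(\delta)} .
\]
Since $a_t\le\dot\zeta_t$ and $a'_t\le\dot\zeta'_t$, we conclude that
\begin{equation}\label{eq:uint}
\int_0^{t_1}u_t\,\dd t\le\frac{3K^2\delta}{wJ(\delta)}\le\frac{3K^2}{w}\sqrt{\Theta(\delta)} .
\end{equation}

\textbf{Step 3.} \textit{(The elapsed time)}
The times with $u_t\ge e^{-80}$ have measure at most $e^{80}\int_0^{t_1}u_t\,\dd t$. Consider any other $t\le t_1$. Then $r(t)>\delta$, because $Z_t\le1$. By part (d), the event $G_t=\{\Phi(\widetilde Y_t)<14r(t)/K\}$ satisfies $\PP^t(G_t)\ge1/2$. There are two cases.

\textbullet\; Suppose that $\zeta'_t\le28r_*/K$. Then $r(t)=\zeta_t$ if $t\le t_*$, and $r(t)=r_*\le\zeta_t$ otherwise. So $\Phi(\widetilde Y_t)<\zeta_t/2$ on $G_t$. By \eqref{eq:table} and \eqref{eq:Asize},
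\[
G_t\subset\big(\Omega_1\cap\{A(D)\ge A(\zeta_t)/2\}\big)\cup\big(\Omega_2\cap\{A(D)\ge\zeta_t/4\}\big).
\]
Markov's inequality gives $1\le4a_t/A(\zeta_t)+8a'_t/\zeta_t$. Over these times, the integral of $a'_t/\zeta_t$ is at most $1/(2K^2)$ before $t_*$, by \eqref{eq:ratio}. After $t_*$ it is at most $28/K$, because $a'_t/\zeta_t\le\dot\zeta'_t/r_*$. These times therefore have measure at most $4\theta_0+232/K$.

\textbullet\; Suppose that $\zeta'_t>28r_*/K$. Then $r(t)\le K\zeta'_t/28$, so $\Phi(\widetilde Y_t)<\zeta'_t/2$ on $G_t$. By \eqref{eq:table}, $G_t\subset\Omega_2\cap\{A(D)\ge A(\zeta'_t)/2\}$, and hence $1\le4a'_t/A(\zeta'_t)$. These times have measure at most $4\theta_0$.

\textbf{Step 4.} \textit{(Conclusion)}
Adding up and using \eqref{eq:uint}, we obtain
\[
\int_0^{t_1}(1+u_t)\,\dd t\le8\theta_0+\frac{232}{K}+(1+e^{80})\frac{3K^2}{w}\sqrt{\Theta(\delta)} .
\]
The first two terms sum to less than $t_0/2$. The last one depends only on $\psi$, $w$ and $\alpha$, and tends to zero as $\alpha\to\infty$.
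\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
The functions $e^{-t}\zeta_t$ and $e^{-t}\zeta'_t$ are nondecreasing, and the odd coordinates of $\xi^\circ$ are nonnegative. By Lemma \ref{lem:cascade}, there is $j\in\{2k-1,2k'-1\}$ such that
\begin{equation}\label{eq:persist}
\langle X_t,\e_j\rangle\ge e^{-t_0}r_0-\|R_t\|-\|\Pi U_t\|\qquad(1\le t\le T).
\end{equation}
We use Lemma \ref{lem:wp}, the bounds \eqref{eq:rem}, and Jensen's inequality in \eqref{eq:exp} to get
\[
\|R_t\|+\E^t\|\Pi U_t\|+\E\|\Pi U_t\|\le C(\psi,T,\Xi)/\Lambda .
\]
Choose $\Lambda$ large. Taking $\E^t$ in \eqref{eq:persist} gives the bound on $\m_t$, and Markov's inequality under $\PP$ gives the bound on $\mu_t$.
\end{proof}

\subsection*{Conclusion of the Proof of Theorem \ref{thm:fail}}
We take $c=r_0/2$ and $\Xi=1+\int\|x\|^2\nu(\dd x)$, and set
\[
\eta\rho=\sum_{n\ge1}w_n\rho_{k_n}+\Big(\eta-\sum_{n\ge1}w_n\Big)\delta_0 .
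\]
Here $w_1=\eta/2$ and $w_2=\epsilon_*w_1$. The remaining parameters are chosen recursively, subject to $0<w_{n+1}\le\epsilon_*w_n$ and $k_{n+1}\ge2k_n$. Let $\alpha_n$ be the maximum of $n$ and the numbers $\bar\alpha(\psi,w_i)$, $i\le n$. For $\alpha\in[\alpha_n,\alpha_{n+1}]$ we shall apply Proposition \ref{prop:escape} with
\[
(k,k',w,w')=(k_n,k_{n+1},w_n,w_{n+1}),
\]
the horizon $T_n=T(\alpha_{n+1})$ and $\Lambda_n=\Lambda(\psi,T_n,\eta,\Xi)$.

Suppose that $w_1,\dots,w_{n+1}$ and $k_1,\dots,k_{n-1}$ have been fixed. They determine $\alpha_{n+1}$, $T_n$ and $\Lambda_n$. There is $C_n$ such that
\[
e^{\alpha((\Lambda_n+2)s-s^2)}\le2+C_ns^2\qquad(s\ge0,\ \alpha\le\alpha_{n+1}).
\]
Since $\|U_t\|\ge\|\Pi U_t\|$, condition \eqref{eq:H2} holds as soon as $\E[\|\Pi U_t\|^2\mid\xi^\circ]\le(e-2)/C_n$.

Now $\PP(\Omega_0)\ge1/2$, and $\Pi$ vanishes on the support of $\rho_{k_i}$ for $i<n$. Hence \eqref{eq:noise} and Lemma \ref{lem:wp} give, for $t\le T_n$,
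\[
\E[\|\Pi U_t\|^2\mid\xi^\circ]\le2\int\|\Pi x\|^2\nu(\dd x)+4w_{n+2}+C(\psi,T_n,\Xi)\,\sigma^2\Tr(\Pi Q\Pi),
\]
whatever the later choices are. The first and last terms tend to zero as $k_n\to\infty$. We can therefore choose $k_n$ large and $w_{n+2}$ small so that \eqref{eq:H1} and \eqref{eq:H2} hold for all $\alpha\in[\alpha_n,\alpha_{n+1}]$.

These intervals cover $[\alpha_1,\infty)$, which proves the two bounds of the theorem. They imply $E(t)\ge c^2/2$ on $[1,T(\alpha)]$. On $[0,1]$ we use \eqref{eq:var}, noting that $\mu_0$ is not a Dirac mass.\qed

\section{Convergence Guarantees}\label{sec:conv}

We now show that Theorem \ref{thm:fail} covers every profile for which a counterexample exists. Fix a function $\kappa:(0,1]\to(0,1]$, and consider initial laws with
\begin{equation}\label{eq:kappa}
\mu_0(B_r(x^*))\ge\kappa(r)\qquad(0<r\le1).
\end{equation}

\begin{theorem}[Convergence under the Osgood Condition]\label{thm:osgood}
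Let Assumption \ref{ass} hold, together with one of the following conditions:
\begin{enumerate}
\item[(a)] $\En(x)\le C\psi(\|x-x^*\|)$ near $x^*$, for a profile $\psi$ satisfying \eqref{eq:osgood};
\item[(b)] $\En$ is convex.
\end{enumerate}
For all $\varepsilon>0$ and $T\ge1$ there is $\alpha_0=\alpha_0(\En,Q,\sigma,\kappa,\varepsilon,T)$ such that
\[
\sup_{t\le T}\|\m_t-x^*\|\le\varepsilon
\]
for all $\alpha\ge\alpha_0$, all closed subspaces $V$ and all $\mu_0\in\mathscr{P}_2(H)$ satisfying \eqref{eq:kappa}. In particular, \eqref{eq:HK} holds.
\end{theorem}

\begin{proof}
After a translation, $x^*=0$. Let $\bar t$ be the minimum of $T$ and the first time at which $\|\m_t\|\ge1$.

\textbf{Step 1.} \textit{(Reduction to the free energy)}
By Assumption \ref{ass}, $\En(x)$ dominates the convex function $\ell'\|x\|^2/(1+\|x\|)$ for some $\ell'>0$. Thus \eqref{eq:gibbs} gives
\begin{equation}\label{eq:laplace}
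\ell'\,\frac{\|\m_t\|^2}{1+\|\m_t\|}\le F_t .
\end{equation}
It suffices to make $\sup_{t\le\bar t}F_t$ arbitrarily small, because continuity then forces $\bar t=T$.

\textbf{Step 2.} \textit{(Mass near a moving center)}
Let $b_t=e^{-t}z_t=\int_0^te^{s-t}\m_s\,\dd s$ and $\bar\tau=1+16\sigma^2Te^{2T}$. For $r\le1$, consider the event
\[
\Big\{\|\xi\|\le r,\ \sup_{\tau\le\bar\tau}\|S_\tau\|\le r\Big\}.
\]
By \eqref{eq:kappa} and (G2), its probability is at least some $\kappa'(r)>0$ that does not depend on $\alpha$, $V$ or $\mu_0$. On this event $\|Y_t-y_t\|\le4e^T$ as long as $t<\bar t$ and $\tau_t\le\bar\tau$. So the clock \eqref{eq:clock} stays below $\bar\tau$ up to time $\bar t$, and
\begin{equation}\label{eq:ghost}
\mu_t(B_{2r}(b_t))\ge\kappa'(r)\qquad(t\le\bar t).
\end{equation}
Since $\|b_t\|\le1$ and $\En$ is Lipschitz on $B_3(0)$, we obtain for $t\le\bar t$
\begin{equation}\label{eq:Fb}
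F_t\le\En(b_t)+\epsilon_\alpha,\qquad
\epsilon_\alpha:=\inf_{0<r\le1}\Big(Cr+\frac{1+\log(1/\kappa'(r))}{\alpha}\Big).
\end{equation}
Note that $\epsilon_\alpha\to0$ as $\alpha\to\infty$.

\textbf{Step 3.} \textit{(Conclusion)}
In case (a), the upper bound on $\En$ extends to $B_1(0)$ with a larger constant. Put $v(t)=\int_0^t\|\m_s\|\,\dd s\ge\|b_t\|$. By \eqref{eq:laplace} and \eqref{eq:Fb}, $\dot v\le C\sqrt{\psi(v)+\epsilon_\alpha}$ on $[0,\bar t)$. Hence
\[
\int_0^{v(\bar t)}\frac{\dd s}{\sqrt{\psi(s)+\epsilon_\alpha}}\le CT .
\]
By \eqref{eq:osgood} and monotone convergence, $v(\bar t)\to0$ as $\alpha\to\infty$, uniformly in $V$ and $\mu_0$. Then \eqref{eq:Fb} gives the claim.

In case (b), Jensen's inequality and $\En(0)=0$ give $\En(b_t)\le\int_0^te^{s-t}\En(\m_s)\,\dd s\le\int_0^tF_s\,\dd s$. By \eqref{eq:Fb} and Gr\"onwall's lemma, $F_t\le e^T\epsilon_\alpha$ for $t\le\bar t$.
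\end{proof}

Admissible $C^{1,1}$ objectives satisfy (a) with $\psi(r)=r^2$. This is consistent with the robustness reported in \cite{HHK} for a different scheme.

\section{Dependence on the Active Dimension}\label{sec:dim}

We return to a finite-dimensional active subspace, with the covariance used in the experiments of \cite{HK,HHK}.

\begin{theorem}[Linear Growth of the Inverse Temperature]\label{thm:dim}
Let $Q\e_j=j^{-2}\e_j$, let $\sigma>0$ satisfy \eqref{eq:standing}, and let $V=V_M=\mathrm{span}\{\e_1,\dots,\e_M\}$ with $M\ge4$. Fix $T\ge1$.
\begin{enumerate}
\item[(i)] Let Assumption \ref{ass} hold with $x^*\in V_M$, and let $\mu_0\in\mathscr{P}_2(V_M)$ satisfy \eqref{eq:kappa}. For each $\varepsilon>0$ there is $C=C(\En,\sigma,\kappa,\varepsilon,T)$ such that
\[
\sup_{t\le T}\|\m_t-x^*\|\le\varepsilon\qquad\text{whenever }\alpha\ge CM .
\]
\item[(ii)] Let $\En=\En_\psi$, where $\psi$ violates \eqref{eq:osgood}. There are $c,\bar\alpha>0$ depending only on $\psi$, a constant $c_T>0$ depending only on $\psi$ and $T$, and for each $M$ a law $\mu_0$ on the unit ball of $V_M$ with $\mu_0(\{0\})=\frac12$, such that
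\[
\min_{1\le t\le T}\|\m_t\|\ge c\quad\text{and}\quad\min_{0\le t\le T}E(t)\ge c
\qquad\text{whenever }\bar\alpha\le\alpha\le c_TM .
\]
\end{enumerate}
\end{theorem}

Part (i) rests on a mass bound with exponent $M$. The idea is that a particle may first travel far in a low mode, which amplifies its noise in all modes, and then return. We keep the notation $\bar t$ and $\bar\tau$ of Section \ref{sec:conv}.

\begin{lemma}[Mass near the Minimizer]\label{lem:mass}
In the setting of Theorem \ref{thm:dim}(i), translate so that $x^*=0$. For each $r\in(0,1]$ there is $C_r=C(r,\sigma,\kappa,T)$ such that $\mu_t(B_{3r}(0))\ge e^{-C_rM}$ for all $t\le\bar t$.
\end{lemma}

\begin{proof}
Fix $t\le\bar t$. If $\|z_t\|\le r$, then \eqref{eq:ghost} gives the claim. We therefore assume $\|z_t\|>r$. Note that $z_t\in V_M$ and $\|z_t\|\le e^T$.

Write $S$ for $\PV S$, and put $v_s=y_s-z_s$. Then
\[
\dot\tau_s=\sigma^2\|\xi+S_{\tau_s}-v_s\|^2,\qquad \|v_s\|\le2e^T,\qquad z_t=\int_0^te^{t-s}v_s\,\dd s .
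\]
With $s_0=r/(4e^{2T})$, it follows that $t>s_0$ and $\int_0^{t-s_0}\|v_s\|\,\dd s\ge r/(2e^T)$.

\textbf{Step 1.} \textit{(Two opposite excursions)}
Let $\varrho=r/(32Te^T)$. Choose $L$ so large that $\tau_*:=4\varrho/L$ satisfies
\begin{equation}\label{eq:L}
\tau_*<\min\Big\{\frac12,\ \frac{\sigma^2r^2}{16Te^{2T}}\Big\},\qquad\text{and}\qquad\frac1{L\varrho}<\frac{\sigma^2s_0}{4}.
\end{equation}
Put $\phi(\tau)=L\,(\min\{\tau,M-\tau\})^+$, and let $\mathbf{u}\in V_2$ be a unit vector orthogonal to $z_t$. Let $G_\pm$ be the event on which $\|\xi\|\le\varrho$ and
\begin{align*}
|\langle S_\tau,\mathbf{u}\rangle\mp\phi(\tau)|&\le\varrho&&\text{for }0\le\tau\le M,\\
\|S_\tau\|&\le6\varrho&&\text{for }0\le\tau\le\tau_*,\\
\|S_\tau+z_t\|&\le7\varrho&&\text{for }M-\tau_*\le\tau\le M+\bar\tau .
\end{align*}

\textbf{Step 2.} \textit{(One excursion is completed in time)}
We claim that, for at least one sign, $\tau_t\ge M-\tau_*$ almost surely on $G_\pm$. Suppose not. Then we can pick one sample point in each event such that \eqref{eq:frame} and \eqref{eq:clock} hold, and such that the two clocks satisfy $\tau^\pm_t<M-\tau_*$.

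If $\tau^\pm_{t-s_0}\le\tau_*$, the Cauchy--Schwarz inequality would give
\[
\tau^\pm_{t-s_0}\ge\frac{\sigma^2}{T}\Big(\frac{r}{2e^T}-7\varrho T\Big)^2>\tau_* ,
\]
which is absurd. Hence both clocks lie in $[\tau_*,M-\tau_*]$ during $[t-s_0,t]$. There $\phi\ge4\varrho$, so the two sample paths satisfy $\pm\langle\xi+S_{\tau^\pm_s},\mathbf{u}\rangle\ge\phi(\tau^\pm_s)/2$, respectively.

The number $\langle v_s,\mathbf{u}\rangle$ is deterministic, so it is the same for both paths. Whatever its sign, one of the two clocks satisfies $\dot\tau^\pm_s\ge\sigma^2\phi(\tau^\pm_s)^2/4$ at time $s$. Therefore
\[
\frac{\sigma^2s_0}{4}\le\sum_\pm\int_{t-s_0}^t\frac{\dot\tau^\pm_s\,\dd s}{\phi(\tau^\pm_s)^2}
\le2\int_{\tau_*}^{M-\tau_*}\frac{\dd\tau}{\phi(\tau)^2}\le\frac1{L\varrho}.
\]
This contradicts \eqref{eq:L}, and the claim follows.

While the clock is in $[M-\tau_*,M+\bar\tau]$, its speed is at most $16\sigma^2e^{2T}$. It thus cannot leave this interval by time $t$. On the event given by the claim, we conclude that $\|X_t\|\le\|\xi+z_t+S_{\tau_t}\|\le8\varrho\le r$.

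\textbf{Step 3.} \textit{(The probability of an excursion)}
It remains to show that $\PP(G_\pm)\ge e^{-CM}$. Split $S=S'+S''$ and $z_t=z'+z''$, where a single prime denotes the component in $V_2$. The variables $\xi$, $S'$ and $S''$ are independent, and $\PP(\|\xi\|\le\varrho)\ge\kappa(\varrho)$.

Let $g$ vanish on $[0,\frac12]$, equal $1$ on $[\frac32,\infty)$, and be affine in between. We require $S'$ to stay within $\varrho$ of the path $\pm\phi\,\mathbf{u}-g\,z'$ on $[0,M+\bar\tau]$. This path is $(L+e^T)$-Lipschitz. By (G3), the requirement has probability at least $e^{-CM}$.

Of $S''$ we require that
\[
\sup_{\tau\le\tau_*}\|S''_\tau\|\le\varrho,\qquad
\|S''_{M-\tau_*}+z''\|\le\varrho,\qquad
\sup_{\tau\le\bar\tau+1}\|S''_{M-\tau_*+\tau}-S''_{M-\tau_*}\|\le\varrho .
\]
Together with the conditions on $\xi$ and $S'$, these imply $G_\pm$. By (G2), applied to the unprojected process, the first and third have probabilities bounded below uniformly in $M$.

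Given the first, the second asks the increment $S''_{M-\tau_*}-S''_{\tau_*}$ to lie within $\varrho$ of a point $x$ with $\|x\|\le e^T+1$. The coordinates of this increment, for $3\le j\le M$, are independent centered Gaussians with variances in $[M/(2j^2),M/j^2]$. The ball contains the cube of half-side $\varrho/\sqrt M$ around $x$, whose probability is at least
\[
\prod_{j=3}^M\frac{\varrho j}{2M}\,e^{-2Mx_j^2-2\varrho^2}
\ge\Big(\frac\varrho2\Big)^M\frac{M!}{M^M}\,e^{-2M(\|x\|^2+1)}\ge e^{-CM}.
\]
Independence of increments completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
\textbf{Step 1.} \textit{(The upper bound)}
By Lemma \ref{lem:mass}, $F_t\le Cr+(1+C_rM)/\alpha$ for $t\le\bar t$. We choose first $r$ small and then $\alpha/M$ large, and conclude by \eqref{eq:laplace}.

\textbf{Step 2.} \textit{(The lower bound)}
Let $k=\lfloor M/4\rfloor$ and $\mu_0=\frac12\delta_0+\frac12\rho_k$. This law is carried by $V_M$. We apply Proposition \ref{prop:escape} with $w=\eta=\frac12$, $w'=0$, $k'=2k$ and $\Xi=1$. For a suitable $c_T$, the inequalities $1\le\alpha\le c_TM$ imply
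\[
k\ge384(\Lambda+2)^2\alpha .
\]
Then \eqref{eq:H1} holds, because $\sigma\le1$ and $\sum_{j\ge2k-1}j^{-2}\le1/k$.

Here $U_t=\PV S_{\tau_t}$, with $S$ independent of $\xi$. Brownian scaling and Lemma \ref{lem:wiener}, with $b=(\Lambda+2)\sqrt{3\alpha}$, give
\[
\E\sup_{\tau\ge0}\,e^{3\alpha((\Lambda+2)\|\Pi\PV S_\tau\|-\|\PV S_\tau\|^2)}\le e^3 .
\]
Jensen's inequality for the cube root yields \eqref{eq:H2}. The proposition now bounds $\|\m_t\|$ and $E(t)$ from below on $[1,T]$. On $[0,1]$ we use \eqref{eq:var}, since the variance of $\mu_0$ is positive and does not depend on $M$.
\end{proof}

\section{Conclusion}

The finite-dimensional hypothesis in the convergence theorem of \cite{HK} is essential. Without it, a few particles can lead the swarm away from a minimizer that it has already found. For admissible objectives bounded by a profile, the Osgood condition is exactly what rules this out. When the condition fails and the eigenvalues are $j^{-2}$, the inverse temperature must in the worst case grow linearly with the active dimension, and linear growth suffices.

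All these statements concern the mean-field equation on finite time horizons. The unfavorable initial laws are specially constructed perturbations. We do not know whether an exactly Gaussian initial law can fail, nor what our solutions do as $t\to\infty$ at fixed $\alpha$.

\appendix

\section{Gaussian Estimates}\label{app}

We use three classical facts.

\begin{enumerate}
\item[(G1)] \textit{Knight's theorem} \cite[Chapter V, \S1]{RY}. Continuous local martingales $M^j$ that start at zero and have vanishing mutual brackets can be written, on an extension of the probability space, as $M^j_t=\beta^j_{\langle M^j\rangle_t}$ with independent Brownian motions $\beta^j$. To obtain \eqref{eq:clock}, we apply this conditionally on $\mathcal{F}_0$ to the normalized coordinates of $\sigma\int\|Y_s-y_s\|\,\dd W^Q_s$ in an eigenbasis of $Q$. They all have bracket $\tau_t$.
\item[(G2)] A centered Gaussian measure on a separable Banach space charges every ball centered at the origin.
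\item[(G3)] Let $\beta$ be a real Brownian motion, and let $f$ be Lipschitz with $f(0)=0$. Then
\[
\PP\Big(\sup_{\tau\le s}|\beta_\tau-f(\tau)|\le\varrho\Big)\ge\exp\Big(-\frac{\pi^2s}{8\varrho^2}-\frac12\int_0^s\dot f(\tau)^2\,\dd\tau\Big).
\]
This combines the Brownian small ball bound with the Cameron--Martin shift inequality for symmetric sets; see \cite{LS}.
\end{enumerate}

The next estimate is uniform in time, so it applies to any time change.

\begin{lemma}[High Modes Are Dominated by Low Modes]\label{lem:wiener}
Let $k\ge3$, $M\ge2k$ and $S_\tau=\sum_{j\le M}j^{-1}\beta^j_\tau\e_j$, with independent Brownian motions $\beta^j$. Let $\Pi$ project onto the modes $j\ge2k-1$. If $0\le b\le\sqrt{k/128}$, then
\[
\E\sup_{\tau\ge0}\,e^{b\|\Pi S_\tau\|-\|S_\tau\|^2}\le e^3 .
\]
\end{lemma}

\begin{proof}
Put $s_n=64n^2$, and let $1\le n\le k-2$.

\textbf{Step 1.} \textit{(The low modes)}
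Let $d=2n+2\le2k-2$ and $\beta=(\beta^1,\dots,\beta^d)$. Then $\|(I-\Pi)S_\tau\|^2\ge|\beta_\tau|^2/d^2$. The process $|\beta_\tau|^{-2n}$ is a supermartingale for $\tau\ge s_n$, and $\E|\beta_{s_n}|^{-2n}=(2s_n)^{-n}/n!$. The maximal inequality gives
\[
\PP\Big(\inf_{\tau\ge s_n}|\beta_\tau|^2\le d^2x\Big)\le\frac1{n!}\Big(\frac{d^2x}{2s_n}\Big)^n\le\frac{(x/8)^n}{n!}.
\]
Integrating against $e^{-x}\dd x$, we obtain $\E\sup_{\tau\ge s_n}e^{-\|(I-\Pi)S_\tau\|^2}\le8^{-n}$.

\textbf{Step 2.} \textit{(The high modes)}
The covariance of $\Pi S_{s_n}$ has trace at most $s_n/k$ and norm at most $s_n/k^2$. Let $\theta=k/(256n)$, so that $\theta s_n/k^2\le\frac14$. Since $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$, we have
\[
\E e^{\theta\|\Pi S_{s_n}\|^2}\le e^{2\theta s_n/k}=e^{n/2}.
\]
Moreover, $bx\le\theta x^2+b^2/(4\theta)\le\theta x^2+n/2$. Doob's $L^2$ inequality for the submartingale $e^{b\|\Pi S_\tau\|/2}$ then gives $\E\sup_{\tau\le s_n}e^{b\|\Pi S_\tau\|}\le4e^n$.

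\textbf{Step 3.} \textit{(Summation)}
The low and high modes are independent. For $0\le n\le k-3$, the supremum over $[s_n,s_{n+1}]$ therefore has expectation at most $4e^{n+1}8^{-n}$. For $\tau\ge s_{k-2}$ we use $bx-x^2\le b^2/4$, which gives a contribution of at most $e^{k/512}8^{2-k}\le1$. The total is at most $1+4e/(1-e/8)<e^3$.
\end{proof}

\end{document}
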